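\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\textnormal{(\alph*)}},leftmargin=*,nosep}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hD}{\widehat\Delta}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Parity of the order and spectral dominance of multiple complex roots for single-delay retarded equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real scalar linear equations of order $n$ with constant coefficients and one delay $\tau$, whose delayed part has order at most $m<n$. When $n+m$ is odd, a nonreal characteristic root has multiplicity at most $(n+m+1)/2$, and we characterize the coefficients for which a given pair $\sigma_0\pm i\theta_0$, $\theta_0>0$, attains this bound. If $n$ is even, such coefficients exist for every pair and every delay, and the pair is always strictly dominant. This was known for $n=2$. If $n$ is odd, the pair is strictly dominant until $\tau\theta_0$ reaches the first positive zero of an explicit determinant. Dominance is then lost for good when $m=n-1$, and is regained and lost infinitely often when $m<n-1$. We also treat nonreal roots of multiplicity greater than $(n+m)/2$ when $n+m$ is even and, for $m=n-1$, double roots at several frequencies on one vertical line.
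\end{abstract}

\section{Introduction}

The subject of this paper is the scalar equation
\begin{equation}\label{DDE}
y^{(n)}(t)+\sum_{k=0}^{n-1}a_k y^{(k)}(t)+\sum_{k=0}^{m}\alpha_k y^{(k)}(t-\tau)=0,
\end{equation}
with real coefficients and a delay $\tau>0$. We assume throughout that $0\le m<n$, so that \eqref{DDE} is of retarded type. The value $\alpha_m=0$ is allowed.

Such equations describe linear plants under delayed feedback. Their exponential growth or decay rate is the largest real part of a root of the quasipolynomial
\begin{equation}\label{Delta}
\Delta(s)=s^n+\sum_{k=0}^{n-1}a_k s^k+e^{-s\tau}\sum_{k=0}^{m}\alpha_k s^k
\end{equation}
(see \cite{HVL}). There are $n+m+1$ coefficients and, in general, infinitely many roots. Assigning a few roots is therefore useful only if the others are known to lie to their left.

\begin{defn}
Two nonreal roots $s_0,\overline s_0$ of $\Delta$ form a \emph{dominant} pair if no root of $\Delta$ has real part greater than $\Real s_0$. The pair is \emph{strictly dominant} if all other roots have real part smaller than $\Real s_0$.
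\end{defn}

The principle that a root of large multiplicity lies to the right of the others is called \emph{multiplicity-induced dominance} (MID). For a real root of the largest possible multiplicity, $n+m+1$, it was proved for $(n,m)=(2,1)$ in \cite{BNEPT}, for $m=n-1$ in \cite{MBN}, and for all $m$ and $n$ in \cite{BMN}. More recent papers, such as \cite{BMNM,BB}, deal with real roots of smaller multiplicity.

Less is known about nonreal roots, which are the ones needed in vibration suppression. The closest result is that of Mazanti, Boussaada, Niculescu and Vyhl\'{\i}dal \cite{MBNV}: for $(n,m)=(2,1)$, any conjugate pair can be assigned with multiplicity two, and it is then strictly dominant. In \cite[Section~3.3]{MBNV}, they raise the problem of extending this to order $n$ with $m=n-1$, and point out that their argument needs the coefficients to be continuous functions of the assigned frequency. We are not aware of a published solution. We consider the following questions for all $m<n$.
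\begin{enumerate}[label={\textbf{(Q\arabic*)}}]
\item Which conjugate pairs can be roots of $\Delta$ of multiplicity greater than $(n+m)/2$, and for which coefficients?
\item When is such a pair strictly dominant?
\end{enumerate}
Theorem~\ref{Main} and Corollary~\ref{Cor} answer both questions, with no restriction on the frequency or on the delay. For even $n$, such a pair is always strictly dominant. For odd $n$ and even $m$, the coefficients have poles as functions of the frequency, and MID fails at some frequencies.

As in \cite{MBNV}, we start from a real root, increase the frequency, and look for roots on the imaginary axis. When $m=n-1$, comparing the moduli of the two polynomials in \eqref{Delta} excludes such roots. When $m<n-1$ it does not, and most of our work concerns this case. We show that no root can cross above the assigned frequency, and that a first crossing below it would have to go from right to left. Two classical tools are used. One is Stieltjes' electrostatic relation between zeros \cite[Section~6.7]{Sz}, which we adapt to quasipolynomials. The other is a pair of linear differential systems of the kind found in the theory of isomonodromic deformations \cite{JM}. All that we need about them is proved below.

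Section~\ref{SecMain} states and proves the main result. Section~\ref{SecEx} gives examples and an extension to several frequencies.

\section{Main result}\label{SecMain}

Suppose that $n+m$ is odd and set $N=(n+m+1)/2$. Let $g(\omega)$ be the solution of
\[
\Bigl(\frac{d^2}{d\omega^2}+1\Bigr)^N g=0,\qquad g(0)=\dots=g^{(2N-2)}(0)=0,\quad g^{(2N-1)}(0)=1,
\]
and define
\begin{equation}\label{H}
\mu_l(\omega)=(-1)^l g^{(l)}(\omega),\qquad H(\omega)=\det\bigl(\mu_{j+l}(\omega)\bigr)_{0\le j,l\le m}.
\end{equation}
When $H(\omega)\ne0$, we set $\hD(z;\omega)=P(z;\omega)+e^{-\omega z}Q(z;\omega)$, where
\begin{align}
Q(z;\omega)&=\sum_{j=0}^m q_jz^j=\frac1H\det\begin{pmatrix}
\mu_0&\mu_1&\cdots&\mu_m\\ \vdots&\vdots&&\vdots\\ \mu_{m-1}&\mu_m&\cdots&\mu_{2m-1}\\ 1&z&\cdots&z^m\end{pmatrix},\label{Q}\\
P(z;\omega)&=\text{the polynomial part of }\ (z^2+1)^N\sum_{l=0}^{2N-1}\Bigl(\sum_{j=0}^m q_j\mu_{j+l}\Bigr)z^{-l-1}.\label{P}
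\end{align}
For $m=0$, formula \eqref{Q} reads $Q=1/H$.

\begin{thm}\label{Main}
Let $0\le m<n$ with $n+m$ odd, and let $\tau>0$. Let $s_0=\sigma_0+i\theta_0$ with $\sigma_0\in\mathbb R$ and $\theta_0>0$, and put $\omega=\tau\theta_0$.
\begin{enumerate}
\item The numbers $s_0$ and $\overline s_0$ are roots of $\Delta$ of multiplicity at least $N$ if and only if
\begin{equation}\label{Design}
H(\omega)\neq0\qquad\text{and}\qquad \Delta(s)=\theta_0^n\,\hD\Bigl(\frac{s-\sigma_0}{\theta_0};\omega\Bigr).
\end{equation}
The multiplicity is then exactly $N$.
\item Let $n$ be even. Then $H$ has no positive zero. For all $s_0$ and $\tau$, the pair $s_0,\overline s_0$ is strictly dominant under \eqref{Design}.
\item Let $n$ be odd. Then the positive zeros of $H$ form an unbounded sequence $\omega_1<\omega_2<\cdots$, and the following holds under \eqref{Design}.
\begin{enumerate}[label={\textnormal{(\roman*)}}]
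\item If $m=n-1$, the pair $s_0,\overline s_0$ is strictly dominant when $\omega<\omega_1$, and is not dominant when $\omega>\omega_1$.
\item If $m<n-1$, there are numbers $\nu_k\in(\omega_k,\omega_{k+1})$, depending only on $n$, $m$ and $k$, such that the pair is strictly dominant if and only if
\[
\omega\in(0,\omega_1)\cup\bigcup_{k\ge1}(\nu_k,\omega_{k+1}).
\]
\end{enumerate}
\end{enumerate}
\end{thm}

The proof also covers the other parity of $n+m$.

\begin{cor}\label{Cor}
Let $0\le m<n$ with $n+m$ even, and let $\tau$ and $s_0$ be as above. Coefficients for which $s_0$ has multiplicity greater than $(n+m)/2$ exist if and only if $n$ is even and $\tau\theta_0$ is one of the numbers $\omega_k$ associated with the indices $(n+1,m)$. They are then unique, the multiplicity is $(n+m+2)/2$, and the pair $s_0,\overline s_0$ is strictly dominant.
\end{cor}

\begin{rem}
For $(n,m)=(2,1)$ one finds $g=(\sin\omega-\omega\cos\omega)/2$ and $H=(\sin^2\omega-\omega^2)/4$. Theorem~\ref{Main} then reduces to the result of \cite{MBNV} on nonreal roots.
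\end{rem}

\begin{rem}
The function $g$ is a constant multiple of $\omega^{N-1/2}J_{N-1/2}(\omega)$, where $J$ is the Bessel function, and the determinants \eqref{H} also occur in the study of critical lengths \cite{KR}. For $m=n-1$ they correspond to the Hankel determinants of the weight $e^{i\omega x}$ on $[-1,1]$, which are shown in \cite{CDHI} not to vanish in even size. We do not use these results. Here the nonvanishing of $H$ is only a step towards dominance.
\end{rem}

The substitution $s=\sigma_0+\theta_0z$, followed by division by $\theta_0^n$, moves the pair to $\pm i$ and changes the delay to $\omega$. We work in this normalization. Primes denote derivatives in $z$, dots denote derivatives in $\omega$, and $\mathbb C_+=\{z:\Real z>0\}$.

\subsection{The interpolation problem}\label{SecInterp}

Let $W$ be a monic real polynomial of degree $n+m+1$ and let $\omega>0$. Our main case is $W=(z^2+1)^N$. A pair $(P,Q)$ of real polynomials is called \emph{admissible} if $(P+e^{-\omega z}Q)/W$ is entire. An admissible pair with $\deg Q\le m$ is a \emph{solution} if $P$ is monic of degree $n$. It is \emph{degenerate} if $(P,Q)\ne(0,0)$ and $\deg P\le n-1$. In both cases $P$ and $Q$ are nonzero, since otherwise $W$ would divide a nonzero polynomial of smaller degree.

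Define the real numbers
\[
\mu_l=-\frac1{2\pi i}\oint\frac{z^le^{-\omega z}}{W(z)}\,dz,\qquad H=\det(\mu_{j+l})_{0\le j,l\le m},
\]
where the contour surrounds the zeros of $W$. For $W=(z^2+1)^N$ this agrees with \eqref{H}, because $g(\omega)=\frac1{2\pi i}\oint e^{\omega z}W(z)^{-1}dz$ and $g$ is odd.

By Hermite interpolation, each $Q=\sum q_jz^j$ belongs to exactly one admissible pair with $\deg P<\deg W$. Since $\oint z^l(P+e^{-\omega z}Q)W^{-1}dz=0$ for all $l\geq 0$, we have at infinity
\begin{equation}\label{Laurent}
\frac{P(z)}{W(z)}=\sum_{l\ge0}c_lz^{-l-1},\qquad c_l=\sum_jq_j\mu_{j+l}.
\end{equation}
Thus $\deg P\le n-1$ means that $(c_0,\dots,c_m)=0$, and $P$ is monic of degree $n$ exactly when $(c_0,\dots,c_m)=(0,\dots,0,1)$. It follows that degenerate pairs exist if and only if $H=0$, and that there is exactly one solution when $H\ne0$.

With nonzero real polynomials $P,Q$ and $D=P+e^{-\omega z}Q$, we associate the polynomial
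\begin{equation}\label{Omega}
\Omega=P'Q-PQ'+\omega PQ=D'Q-D\,(Q'-\omega Q).
\end{equation}
The first expression shows that $\deg\Omega=\deg P+\deg Q$. The second shows that a root of $D$ of multiplicity $\kappa$ is a zero of $\Omega$ of multiplicity at least $\kappa-1$. In particular,
\begin{equation}\label{Count}
2\kappa-2\le\deg P+\deg Q\qquad\text{for every nonreal root of multiplicity }\kappa.
\end{equation}

\begin{lem}\label{LemDeg}
Let $W=(z^2+1)^N$. For a degenerate pair, $\deg P=n-1$, $\deg Q=m$, the polynomial $\Omega$ is a constant multiple of $(z^2+1)^{N-1}$, and the roots $\pm i$ have multiplicity exactly $N$.
\end{lem}

\begin{proof}
Apply \eqref{Count} with $\kappa\ge N$ and $\deg P+\deg Q\le n-1+m=2N-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}(a)]
If $H\ne0$, Cramer's rule and \eqref{Laurent} show that the unique solution is \eqref{Q}--\eqref{P}. By \eqref{Count}, the multiplicity is at most $N$.

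If $H=0$, there is a degenerate pair $(\widetilde P,\widetilde Q)$. Suppose that a solution $(P,Q)$ also exists. Then $W$ divides
\[
P\widetilde Q-\widetilde PQ=(P+e^{-\omega z}Q)\widetilde Q-(\widetilde P+e^{-\omega z}\widetilde Q)Q.
\]
By Lemma~\ref{LemDeg}, this polynomial has degree exactly $n+m<\deg W$, a contradiction.
\end{proof}

\subsection{A relation between the roots}

\begin{lem}\label{LemSt}
Let $P,Q$ be nonzero real polynomials with $\deg P>\deg Q$. Let $\omega>0$, let $D=P+e^{-\omega z}Q$, and let $\Omega$ be given by \eqref{Omega}.
\begin{enumerate}
\item If $z_*$ is a root of $D$ of largest real part and $\Omega(z_*)\ne0$, then $\Real\bigl(\Omega'(z_*)/\Omega(z_*)\bigr)>0$.
\item If $D/\Omega$ is entire and all zeros of $\Omega$ lie on $i\mathbb R$, then every root of $D$ in $\overline{\mathbb C}_+$ is a zero of $\Omega$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z_l$ be the roots of $D$, repeated according to multiplicity. Roots of large modulus satisfy $e^{-\omega\Real z_l}=|P(z_l)/Q(z_l)|$. Hence every right half-plane contains finitely many roots, and $|\Real z_l|=O(\log|z_l|)$. The function $u=e^{\omega z/2}D$ is entire of order at most one, so
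\begin{equation}\label{Summable}
\sum_{z_l\ne0}\frac{|\Real z_l|}{|z_l|^2}<\infty.
\end{equation}
Hadamard's factorization now gives a real constant $\gamma$ such that
\begin{equation}\label{Had}
\Real\frac{u'(z)}{u(z)}=\gamma+\sum_l\Real\frac1{z-z_l}.
\end{equation}

We claim that $\gamma=0$. Add the instances $z=x$ and $z=-x$ of \eqref{Had} and let $x\to+\infty$. The left-hand side tends to $\omega/2-\omega/2=0$. The general term on the right is
\[
\Real\frac{2z_l}{x^2-z_l^2}=\frac{2(x^2-|z_l|^2)\Real z_l}{|x^2-z_l^2|^2},
\]
which tends to zero. For all but finitely many $l$ we have $\Real z_l^2\le0$, and then $|x^2-z_l^2|^2\ge(x^2+|z_l|^2)^2/2$. These terms are bounded by $4|\Real z_l|/|z_l|^2$, so the claim follows from \eqref{Summable} by dominated convergence. As $u'(x)/u(x)\to\omega/2\neq0$, we also see from \eqref{Had} that there are infinitely many roots.

Let $z_*$ be a root with $\Omega(z_*)\ne0$. By \eqref{Omega}, we have $\Omega=D'Q$ and $\Omega'=(D''+\omega D')Q$ at $z_*$. So $z_*$ is simple, and $\Omega'/\Omega=u''/u'$ at this point. Subtracting $\Real\frac1{z-z_*}$ from \eqref{Had} and letting $z\to z_*$, we obtain
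\begin{equation}\label{Stieltjes}
\Real\frac{\Omega'(z_*)}{\Omega(z_*)}=2\Sigma,\qquad \Sigma=\sum_{z_l\ne z_*}\Real\frac1{z_*-z_l}.
\end{equation}
If $z_*$ has largest real part, all terms of $\Sigma$ are nonnegative and infinitely many are positive. This proves (a).

If (b) fails, there is a root $z_*$ of largest real part with $\Omega(z_*)\ne0$. The left-hand side of \eqref{Stieltjes} is the sum of $\Real\frac1{z_*-w}$ over the zeros $w$ of $\Omega$. As $D/\Omega$ is entire, this is part of the sum $\Sigma$. Hence $2\Sigma\le\Sigma$, which contradicts $\Sigma>0$.
\end{proof}

We shall use the following continuity facts several times. Consider entire quotients $F=D/W$, where the delay and the coefficients of $D\not\equiv0$ and $W$ depend continuously on a parameter. By the maximum principle, $F$ is continuous in the parameter, locally uniformly in $z$. By Hurwitz's theorem, having no zero in $\mathbb C_+$ is then a closed condition. Suppose also that the zeros in $\overline{\mathbb C}_+$ stay bounded, which holds locally when $P$ is monic of degree $n$ and $\deg Q<n$. Then having no zero in $\overline{\mathbb C}_+$ is an open condition, and the number of zeros in $\mathbb C_+$ is constant as long as no zero lies on $i\mathbb R$.

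\begin{lem}\label{LemSmall}
Let $W$ be any monic real polynomial of degree $n+m+1$. For all small $\omega>0$ we have $H\ne0$, and the solution $(P,Q)$ is such that $(P+e^{-\omega z}Q)/W$ has no zero in $\overline{\mathbb C}_+$. If $n$ is even, then also $P>0$ on $\mathbb R$.
\end{lem}

\begin{proof}
In the variable $\zeta=\omega z$, the problem has delay $1$, and $W$ is replaced by $\omega^{n+m+1}W(\zeta/\omega)$. This tends to $\zeta^{n+m+1}$ as $\omega\to0$. The limit problem has no degenerate pair, since $\zeta^{n+m}$ would divide a nonzero $\Omega$ of smaller degree. So the rescaled linear system is invertible for small $\omega$, and its solution tends to the solution $D_0=P_0+e^{-\zeta}Q_0$ of the limit problem. The latter is the classical Pad\'e remainder
\[
D_0(\zeta)=\frac1{m!}\int_0^\zeta(\zeta-x)^nx^me^{-x}\,dx,\qquad
P_0(\zeta)=\frac1{m!}\int_0^\infty(\zeta-x)^nx^me^{-x}\,dx,
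\]
as one sees by writing $\int_0^\zeta=\int_0^\infty-\int_\zeta^\infty$ for real $\zeta$.

The root $0$ of $D_0$ has multiplicity exactly $n+m+1$, so the associated $\Omega$ is a constant multiple of $\zeta^{n+m}$. By Lemma~\ref{LemSt}(b), $D_0/\zeta^{n+m+1}$ has no zero in $\overline{\mathbb C}_+$. (This is the retarded case of the theorem of \cite{BMN}.) For even $n$, the monic polynomial $P_0$ is positive on $\mathbb R$. Both properties persist for small $\omega$.
\end{proof}

\subsection{Motion of the roots}

Until the end of Section~\ref{SecMain}, we take $W=(z^2+1)^N$ and $\mathcal R=\{\omega>0:H(\omega)\ne0\}$. For $\omega\in\mathcal R$, let $(P,Q)$ be the solution, and write $\Delta_1=\hD$ and $q=q_m$. By \eqref{Laurent}, there is also a unique admissible pair $(P_2,Q_2)$ with $\deg P_2\le n-1$ and $Q_2$ monic of degree $m+1$. Put $\Delta_2=P_2+e^{-\omega z}Q_2$. Then
\begin{equation}\label{Det}
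PQ_2-P_2Q=\Delta_1Q_2-\Delta_2Q=W,
\end{equation}
because the left-hand side is monic of degree $2N$ and divisible by $W$.

\begin{lem}\label{LemLax}
Let $\omega\in\mathcal R$, $\Psi=(\Delta_1,\Delta_2)^{\mathsf T}$ and $E=\diag(0,1)$. There is a complex matrix $R=(r_{jk})$, independent of $z$, such that
\begin{equation}\label{Lax}
\dot\Delta_1=-q\Delta_2,\qquad \Psi'=\Bigl(-\omega E+\frac{R}{z-i}+\frac{\overline R}{z+i}\Bigr)\Psi .
\end{equation}
The same equations hold for $(P,P_2)$ in place of $(\Delta_1,\Delta_2)$. Moreover, for some $\eta\in\mathbb R$,
\begin{equation}\label{Entries}
r_{11}=\frac n2+i\eta,\quad r_{22}=\frac{m+1}2-i\eta,\quad 2\Real r_{12}=-\omega q,\quad r_{12}r_{21}=r_{11}r_{22}\ne0.
\end{equation}
\end{lem}

\begin{proof}
We identify a pair with the corresponding quasipolynomial. The function $\dot\Delta_1+q\Delta_2$ is the admissible pair $(\dot P+qP_2,\ \dot Q-zQ+qQ_2)$, whose degrees are at most $(n-1,m)$. As there is no degenerate pair, it is zero.

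For the same reason, every admissible pair of degrees at most $(n,m+1)$ is a real linear combination of $\Delta_1$ and $\Delta_2$. If $p$ is the coefficient of $z^{n-1}$ in $P_2$, then
\[
(z^2+1)\Delta_1'-nz\Delta_1+\omega qz\Delta_2
\quad\text{and}\quad
(z^2+1)(\Delta_2'+\omega\Delta_2)-\omega pz\Delta_1-(m+1)z\Delta_2
\]
are such pairs. Hence, for some real matrix $A_0$,
\begin{equation}\label{A}
(z^2+1)(\Psi'+\omega E\Psi)=A(z)\Psi,\qquad A(z)=z\begin{pmatrix}n&-\omega q\\ \omega p&m+1\end{pmatrix}+A_0.
\end{equation}
This gives \eqref{Lax} with $R=A(i)/(2i)$, and it gives the real parts of $r_{11}$, $r_{22}$ and $r_{12}$.

Since $e^{-\omega z}$ is not rational, the equations hold separately for $(P,P_2)$ and for $e^{-\omega z}(Q,Q_2)$. By \eqref{Det}, the determinant of these two vectors is $e^{-\omega z}W$, so Liouville's formula yields $\tr R=N$. By Theorem~\ref{Main}(a), $\Psi=(z-i)^N(v+O(z-i))$ with $v\ne0$, and \eqref{Lax} gives $Rv=Nv$. Thus $R$ has eigenvalues $N$ and $0$, and \eqref{Entries} follows.
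\end{proof}

Let $B(z)=A_{12}(z)$. This real polynomial satisfies $B'=-\omega q$, and it is not identically zero since $r_{12}\ne0$. Applying the first row of \eqref{A} to $(P,P_2)$ and to $e^{-\omega z}(Q,Q_2)$, we get $(z^2+1)\Omega=B\,(P_2Q-PQ_2)$. By \eqref{Det},
\begin{equation}\label{OmegaB}
\Omega=-B(z)\,(z^2+1)^{N-1}.
\end{equation}

\begin{lem}\label{LemMotion}
Let $\omega\in\mathcal R$, let $\phi$ be $\hD$ or $P$, and let $z_*\ne\pm i$ be a zero of $\phi$.
\begin{enumerate}
\item If $z_*$ is simple, then $B(z_*)\ne0$, and $z_*$ moves with $\omega$ according to
\[
\dot z_*=-\frac{z_*^2+1}{\omega}\,\frac{B'(z_*)}{B(z_*)}.
\]
\item If $z_*$ is multiple, then it is real and $\omega\dot\phi(z_*)=(z_*^2+1)\phi''(z_*)\ne0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\phi_2$ be $\Delta_2$ or $P_2$, respectively. Then $\phi_2(z_*)\ne0$ by \eqref{Det}, and
\[
\omega\dot\phi=B'\phi_2,\qquad (z^2+1)\phi'=A_{11}\phi+B\phi_2.
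\]
In case (a), the assertion follows from $\dot z_*=-\dot\phi/\phi'$. In case (b), we get $B(z_*)=0$, so $z_*$ is real and $B'\ne0$. Differentiating the second equation at $z_*$ gives $(z_*^2+1)\phi''=B'\phi_2=\omega\dot\phi$.
\end{proof}

The next lemma excludes crossings above the assigned frequency.

\begin{lem}\label{LemHigh}
If $\omega\in\mathcal R$ and $y>1$, then $\hD(iy;\omega)\ne0$.
\end{lem}

\begin{proof}
Put $\delta=(n-m-1)/2\ge0$, $\rho=r_{12}r_{21}=r_{11}r_{22}$, and $S=\diag(|r_{21}|,-|r_{12}|)$. By \eqref{Entries}, the Hermitian matrix $K=SR+R^*S-NS$ has entries
\[
K_{11}=\delta|r_{21}|,\qquad K_{22}=\delta|r_{12}|,\qquad K_{12}=|r_{21}|r_{12}-|r_{12}|\overline r_{21}.
\]
Since $\delta=r_{11}-\overline r_{22}$, we have $\delta^2=|r_{11}|^2+|r_{22}|^2-2\Real\rho$. Therefore
\[
\det K=|\rho|\bigl(\delta^2-2|\rho|+2\Real\rho\bigr)=|\rho|\bigl(|r_{11}|-|r_{22}|\bigr)^2\ge0,
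\]
and both $K$ and $\overline K$ are positive semidefinite.

The function $\psi(y)=\Psi(iy)$ satisfies $d\psi/dy=\bigl(-i\omega E+\frac R{y-1}+\frac{\overline R}{y+1}\bigr)\psi$. As $S$ and $E$ are real and diagonal, we get, for $y>1$,
\[
\frac d{dy}\,\frac{\psi^*S\psi}{(y^2-1)^N}=\frac1{(y^2-1)^N}\,\psi^*\Bigl(\frac K{y-1}+\frac{\overline K}{y+1}\Bigr)\psi\ge0.
\]
The quotient on the left tends to $0$ as $y\downarrow1$, because $\psi=O((y-1)^N)$. Hence
\[
|r_{21}|\,|\Delta_1(iy)|^2\ge|r_{12}|\,|\Delta_2(iy)|^2\qquad(y>1).
\]
If $\Delta_1(iy)=0$, then $\Delta_2(iy)=0$ as well, which contradicts \eqref{Det}.
\end{proof}

Let $\mathcal D$ be the set of $\omega\in\mathcal R$ for which $\pm i$ is a strictly dominant pair of $\hD(\cdot;\omega)$. The entire function $F=\hD/W$ does not vanish at $\pm i$. So $\omega\in\mathcal D$ if and only if $F$ has no zero in $\overline{\mathbb C}_+$, and $\mathcal D$ is open. We now show that, as $\omega$ increases, strict dominance can be lost only at a zero of $H$.

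\begin{prop}\label{Persist}
If $\omega_-\in\mathcal D$ and $[\omega_-,\omega_+]\subset\mathcal R$, then $[\omega_-,\omega_+]\subset\mathcal D$.
\end{prop}

\begin{proof}
Otherwise, let $\omega_*$ be the first point of the interval outside $\mathcal D$. At $\omega_*$, the function $F$ has no zero in $\mathbb C_+$, so it has a zero $iy$ on the imaginary axis. By conjugation we may take $y\ge0$. Then $y<1$, by Lemma~\ref{LemHigh} and because $F(i)\neq0$.

Suppose that $iy$ is a simple root. Then $\Omega(iy)\ne0$ by Lemma~\ref{LemMotion}(a) and \eqref{OmegaB}. Since $iy$ has largest real part, Lemma~\ref{LemSt}(a) and \eqref{OmegaB} give
\[
0<\Real\frac{\Omega'(iy)}{\Omega(iy)}=\Real\frac{B'(iy)}{B(iy)}.
\]
By Lemma~\ref{LemMotion}(a), the velocity of this root has real part
\[
-\frac{1-y^2}{\omega_*}\Real\frac{B'(iy)}{B(iy)}<0.
\]
The root therefore lies in $\mathbb C_+$ for $\omega$ slightly smaller than $\omega_*$, a contradiction.

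Suppose that $iy$ is a multiple root. Then $y=0$ by Lemma~\ref{LemMotion}(b). For $\omega_-\le\omega<\omega_*$, the function $\hD(x;\omega)$ has no zero in $[0,\infty)$ and tends to $+\infty$, so it is positive there. It follows that $\partial_\omega\hD(0;\omega_*)\le0$ and $\hD''(0;\omega_*)\ge0$. This contradicts Lemma~\ref{LemMotion}(b).
\end{proof}

\subsection{Zeros of $H$ and end of the proof}

The function $H$ is entire, and it is nonzero for small $\omega>0$ by Lemma~\ref{LemSmall}. Its zeros are therefore isolated. Near a positive zero $\omega_*$, put $\varepsilon(\omega)=-H(\omega)/\dot H(\omega)$. This function is positive just to the left of $\omega_*$ and negative just to the right.

\begin{lem}\label{LemPole}
As $\omega\to\omega_*$, the pair $(\varepsilon P,\varepsilon Q)$ converges coefficientwise to a degenerate pair $(\widetilde P,\widetilde Q)$, with $\widetilde P$ monic of degree $n-1$.
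\end{lem}

\begin{proof}
Since $W=z^{2N}+O(z^{2N-2})$, the coefficient of $z^{n-1}$ in $P$ is the number $c_{m+1}$ of \eqref{Laurent}. By \eqref{Q}, $Hc_{m+1}$ is obtained from the determinant $H$ by raising the indices in its last row by one. As $\dot\mu_l=-\mu_{l+1}$, this gives $c_{m+1}=-\dot H/H=1/\varepsilon$.

The coefficients of $(P,Q)$ are meromorphic in $\omega$. At least one has a pole at $\omega_*$, since there is no solution at $\omega_*$. If $\ell$ is the largest order of these poles, then $(\omega-\omega_*)^\ell(P,Q)$ tends to a degenerate pair. By Lemma~\ref{LemDeg}, the coefficient $(\omega-\omega_*)^\ell/\varepsilon$ of $z^{n-1}$ has a nonzero limit. Dividing by it proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}(b)]
Suppose that $H$ has a smallest positive zero $\omega_*$. We claim that $P>0$ on $\mathbb R$ for all $\omega\in(0,\omega_*)$. This holds for small $\omega$ by Lemma~\ref{LemSmall}, and it is an open condition because $P$ is monic of even degree. At a first value of $\omega$ where it fails, $P$ is nonnegative and has a real zero $x$. This zero is multiple, with $P''(x)\ge0$ and $\dot P(x)\le0$, contrary to Lemma~\ref{LemMotion}(b). The claim follows.

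Letting $\omega\uparrow\omega_*$ in Lemma~\ref{LemPole}, we obtain $\widetilde P\ge0$ on $\mathbb R$. This is impossible, since $\widetilde P$ has odd degree. Hence $\mathcal R=(0,\infty)$. By Lemma~\ref{LemSmall} and Proposition~\ref{Persist}, $\mathcal D=(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}(c)]
Each $\mu_l$ is a linear combination of $\cos\omega$ and $\sin\omega$ with polynomial coefficients, and the determinant $H$ has odd size $m+1$. Hence $H=\sum_{j=0}^d\omega^jh_j(\omega)$, where the $h_j$ are real trigonometric polynomials with $h_j(\omega+\pi)=-h_j(\omega)$ and $h_d\not\equiv0$. So $H$ changes sign at arbitrarily large $\omega$, and its positive zeros form an unbounded sequence $(\omega_k)$. By Lemma~\ref{LemSmall} and Proposition~\ref{Persist}, $(0,\omega_1)\subset\mathcal D$.

Fix $k\ge1$, and let $\widetilde\Delta=\widetilde P+e^{-\omega_kz}\widetilde Q$ be the limit of $\varepsilon\hD$ at $\omega_k$ given by Lemma~\ref{LemPole}. Choose $x>0$ with $\widetilde\Delta(x)>0$. Just to the right of $\omega_k$ we have $\varepsilon<0$, and so $\hD(x;\omega)<0$. Consequently,
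\begin{equation}\label{Right}
\hD(\cdot;\omega)\text{ has a positive real root for $\omega$ slightly larger than }\omega_k.
\end{equation}

\emph{Case $m=n-1$.} The polynomial
\[
P(z)P(-z)-Q(z)Q(-z)=\hD(z)P(-z)-e^{-\omega z}Q(z)\hD(-z)
\]
has leading term $(-1)^nz^{2n}$. It is divisible by $W$, which is even and of degree $2n$. Therefore
\begin{equation}\label{Bezout}
F(z)P(-z)-e^{-\omega z}Q(z)F(-z)=(-1)^n.
\end{equation}
Since $F(-iy)=\overline{F(iy)}$, the function $F$ has no zero on $i\mathbb R$. The number of roots in $\mathbb C_+$ is thus constant on each interval $(\omega_k,\omega_{k+1})$, and it is positive by \eqref{Right}. This proves (i).

\emph{Case $m<n-1$.} Now $\deg\widetilde P>\deg\widetilde Q$. By Lemmas~\ref{LemDeg} and~\ref{LemSt}(b), $\widetilde\Delta/W$ has no zero in $\overline{\mathbb C}_+$. For $\omega$ just to the left of $\omega_k$ and $z\in\overline{\mathbb C}_+$ with $|z|\ge1$, we have, uniformly,
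\[
\varepsilon\hD(z;\omega)=(1+\varepsilon z)z^{n-1}+O(|z|^{n-2}).
\]
Here $|1+\varepsilon z|\ge1$, because $\varepsilon>0$. The roots in $\overline{\mathbb C}_+$ therefore stay bounded as $\omega\uparrow\omega_k$. Since $\varepsilon F\to\widetilde\Delta/W$ locally uniformly, $\mathcal D$ contains all $\omega$ slightly smaller than $\omega_k$.

This holds for every $k$, so the open set $\mathcal D\cap(\omega_k,\omega_{k+1})$ is nonempty. By Proposition~\ref{Persist}, it is an interval $(\nu_k,\omega_{k+1})$. By \eqref{Right}, $\nu_k>\omega_k$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
After normalization, the required quasipolynomials are the degenerate pairs for the indices $(n+1,m)$ whose first polynomial is monic of degree $n$. By Lemma~\ref{LemDeg}, every degenerate pair can be scaled to this form. The scaled pair is unique, since a nonzero difference of two of them would contradict the same lemma. Degenerate pairs exist exactly at the zeros of the corresponding determinant $H$, and these are described by Theorem~\ref{Main}(b) and (c). The multiplicity is given by Lemma~\ref{LemDeg}. Strict dominance follows from Lemmas~\ref{LemDeg} and~\ref{LemSt}(b), since $n>m$.
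\end{proof}

\section{Illustrative examples}\label{SecEx}

\subsection{Equations of low order}

For $(n,m)=(1,0)$ we have $H=\sin\omega$ and $\hD=z-\cot\omega+e^{-\omega z}/\sin\omega$. Theorem~\ref{Main}(c) gives the familiar first-order threshold $\tau\theta_0<\pi$.

For $(n,m)=(3,0)$ we have $H=(\sin\omega-\omega\cos\omega)/2$, so the $\omega_k$ are the positive solutions of $\tan\omega=\omega$. A double pair is strictly dominant for $\tau\theta_0<\omega_1\approx4.49$, and again on a final part of each interval $(\omega_k,\omega_{k+1})$.

For $(n,m)=(4,1)$ we have $g=\bigl((3-\omega^2)\sin\omega-3\omega\cos\omega\bigr)/8$, and a triple pair is strictly dominant at every frequency. For $\omega=k\pi$ with $k$ a positive integer, the values selected in \cite[Section~3.2]{MBNV}, formulas \eqref{Q}--\eqref{P} become
\[
\hD=(z^2+1)^2-\frac{4}{\omega(\omega^2-3)}\Bigl(\omega^2z^3-3\omega z^2+(\omega^2+6)z-\omega-2(-1)^ke^{-\omega z}(3z+\omega)\Bigr).
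\]

\subsection{Application: double roots at several frequencies}

In the vibration absorber of \cite[Section~3.2]{MBNV}, a double pair on the imaginary axis cancels one excitation frequency. The next result shows that, for $m=n-1$ and $n=2r$, one delay suffices to place double pairs at any $r$ frequencies, with all other roots to their left.

\begin{prop}
Let $m=n-1$ and $\tau>0$. Let $V$ be a monic real polynomial of degree $n$ whose zeros lie on a line $\Real s=\sigma_0$. There is exactly one quasipolynomial \eqref{Delta} such that $\Delta/V^2$ is entire, and this quotient has no zero with $\Real s\ge\sigma_0$.
\end{prop}

\begin{proof}
After a translation, $\sigma_0=0$. We use Section~\ref{SecInterp} with $\omega=\tau$ and $W=V^2$. The polynomial $W$ is even, and $W(iy)=(-1)^n|V(iy)|^2$. If $D=P+e^{-\omega z}Q$ were degenerate, we would have
\[
(-1)^n i\int_{\mathbb R}\frac{|D(iy)|^2}{|V(iy)|^2}\,dy
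=\int_{i\mathbb R}\frac{D(z)P(-z)}{W(z)}\,dz+\int_{i\mathbb R}\frac{e^{\omega z}D(z)Q(-z)}{W(z)}\,dz .
\]
Both integrands on the right are entire. The first is $O(|z|^{-2})$ in the closed right half-plane, and the second is $O(|z|^{-2})$ in the closed left half-plane. Both integrals therefore vanish, so $D=0$, a contradiction.

Hence $H\ne0$ for all $\omega>0$, and the solution is unique and continuous in $\omega$. The proof of \eqref{Bezout} applies to this $W$, so the quotient never vanishes on $i\mathbb R$. Its number of zeros in $\mathbb C_+$ is thus independent of $\omega$, and it is zero by Lemma~\ref{LemSmall}.
\end{proof}

\section{Concluding remarks}

For a retarded equation \eqref{DDE} of even order, a conjugate pair of multiplicity greater than $(n+m)/2$ is strictly dominant, whatever its frequency and whatever the delay. For odd order, such pairs exist only when $m$ is even, and their dominance depends on $\tau\theta_0$ as described in Theorem~\ref{Main}(c). The mechanism is the same for both parities. As $\tau\theta_0$ increases, strict dominance can be lost only where the coefficients become infinite, and this happens only for odd $n$.

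We have no explicit formula for the numbers $\nu_k$, and no estimate of the distance from the assigned pair to the rest of the spectrum. Neutral equations, and several frequencies with $m<n-1$, are not treated here.

\end{document}
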